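\documentclass[preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hM}{\widehat{\mathcal{M}}}
\newcommand{\ud}{\mathrm{d}}
\DeclareMathOperator{\crit}{crit}

\begin{document}

\begin{frontmatter}
\title{Bandlet Image Estimation\\by a Gaussian Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
To show that the bandlet estimator is nearly minimax for geometrically regular images, Dossal, Le Pennec and Mallat combine a model selection inequality with an approximation theorem. We obtain the inequality from one affine change of variables in a Gaussian integral, with better constants and without concentration of measure. A short proof of the approximation theorem makes the argument self contained. The resolution prescribed in the original statement turns out to be too coarse for sharp edges. We give a counterexample and prove the announced rate, for the same thresholds, at the corrected resolution.
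\end{abstract}
\end{frontmatter}

\section{Introduction}

The bandlet estimator of \cite{PLDM} thresholds a noisy image in an orthonormal basis that is itself selected from the data. Dossal, Le Pennec and Mallat \cite[Theorem~3]{DLM} bound its risk by $C(|\log\sigma|\sigma^2)^{\alpha/(\alpha+1)}$ for a $\bC^\alpha$ geometrically regular image observed at noise level $\sigma$. Their argument has two parts: an oracle inequality, which they derive from Gaussian concentration, and an approximation theorem, which they quote from Peyr\'e and Mallat \cite{PM}. This paper reduces the first part to the evaluation of one integral. It also proves the second, so that no result on model selection or on bandlets is taken for granted.

Section~\ref{sec:model} fixes the noise model and the class of images. Section~\ref{sec:selection} proves the oracle inequality for an arbitrary dictionary. For each model, a suitable combination of the loss and of the selection criterion has an exponential moment that is given exactly by a Jacobian. The binomial formula and Jensen's inequality then finish the proof.

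Section~\ref{sec:bandlets} describes the bandlet dictionary and ends with the risk bound, Theorem~\ref{thm:final}. One point of the original statement has to be corrected. It keeps the wavelet scales down to $2^j\approx\sigma$, and for $\alpha>1$ a single straight edge then causes a bias larger than the announced risk (Proposition~\ref{prop:false}). We prove the bound with $2^j\approx\sigma^2$. We also prove it with the original resolution when the image is blurred, or when $\alpha\le1$ and the edges have finite length. The approximation theorem is proved in the Appendix.

\section{Images in white noise}
\label{sec:model}

\subsection{Observation model}

We observe $\ud X_x=f(x)\,\ud x+\sigma\,\ud W_x$ on $[0,1]^2$, with $\sigma$ known. Only the projection of this process on a space $V_N\subset L^2([0,1]^2)$ of dimension $N$ is used. It reads
\[
P_{V_N}X=P_{V_N}f+\sigma W ,
\]
where $W$ now denotes a standard Gaussian vector of $V_N$.

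\subsection{Geometric regularity and minimax rate}

Korostelev and Tsybakov \cite{KT} showed that the minimax quadratic risk for $\bC^\alpha$ images with $\bC^\alpha$ edges is of order $\sigma^{2\alpha/(\alpha+1)}$. Donoho \cite{Wedge} reached this rate adaptively for $1\le\alpha\le2$, up to a logarithm. Le Pennec and Mallat \cite{LM} added a blur to the model.

\begin{definition}
\label{def:model}
An image $f$ is $\bC^\alpha$ geometrically regular if it equals $\tilde f$ or $\tilde f\star h$, where $h$ is a compactly supported $\bC^\alpha$ kernel and $\tilde f$ is $\bC^\alpha$ off finitely many $\bC^\alpha$ curves, called edges. If $\alpha>1$, the edges may not meet tangentially. We say that $f$ has sharp edges if $f=\tilde f$ and there is at least one edge.
\end{definition}

Some details are left open in \cite{DLM}, and we fix them as follows.
\begin{itemize}
\item Off the edges, the derivatives of $\tilde f$ up to order $k=\lceil\alpha\rceil-1$ are bounded. Those of order $k$ are uniformly $(\alpha-k)$-H\"older along the segments that avoid the edges.
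\item For $\alpha>1$, the non tangency condition includes the frame of the image. Thus the edges and the frame form finitely many simple regular $\bC^\alpha$ arcs, which meet only at their endpoints, with distinct half tangents.
\item For $\alpha\le1$, sharp edges have finite length. This is automatic for $\alpha=1$. For $\alpha<1$ the statement of \cite{DLM} fails without it (Proposition~\ref{prop:false}).
\end{itemize}
A blurred image is $\bC^\alpha$ on the whole square, and we treat it as an image without edges. As in \cite{DLM}, constants may depend on $f$. We write $a\lesssim b$ or $a=O(b)$ when $|a|\le Cb$ with $C$ depending only on $f$, $\alpha$ and the wavelets.

\section{Model selection by a change of variables}
\label{sec:selection}

Oracle inequalities for best basis thresholding go back to Donoho and Johnstone \cite{DJ} and belong to the theory of Barron, Birg\'e and Massart \cite{BBM,BM,Massart}. The usual proofs, including that of \cite{DLM}, compare each model with the oracle model. They control the noise on every such pair by a deviation inequality, take a union bound and integrate the tail.

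We follow instead the scheme of Barron and Cover \cite{BC} (see also \cite{BHLL}), which sums exponential moments over the candidates and applies Jensen's inequality. Its candidates are deterministic. To reach linear models, Kolaczyk and Nowak \cite{KN} and Chatterjee and Barron \cite{CB} therefore discretize the coefficients. Closer to our argument, Bellec \cite{Bellec} bounds exponential moments for pairs of affine estimators. The observation made here is that the scheme applies directly to the random candidate $P_\cM X$, one model at a time and with an equality. This equality is an elementary case of the transformation formula of Cameron and Martin \cite{CM}.

\subsection{Best basis thresholding}

Let $\cD_N$ be a finite dictionary of orthonormal bases of $V_N$, made of $K_N$ distinct vectors in all. Let $\cC_N$ be the set of spaces spanned by a subset of one of these bases. Given $T>0$, the estimator is
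\begin{equation}
\label{eq:estimator}
F=P_{\hM}X,\qquad
\hM\in\arg\min_{\cM\in\cC_N}\ \|P_{V_N}X-P_\cM X\|^2+T^2\dim\cM .
\end{equation}
Within a basis $\cB$, keeping a coefficient costs $T^2$ and dropping it costs its square. The best choice is thus to threshold at $T$, and its cost for a vector $v$ is
\[
L_\cB(v)=\sum_{g\in\cB}\min\big(\langle v,g\rangle^2,T^2\big).
\]
Hence $F$ is the thresholding of $X$ in the basis that minimizes $L_\cB(X)$, which is the estimator of \cite{DLM}. We compare its risk with the oracle cost
\begin{equation}
\label{eq:oracle}
\cR_T(f)=\min_{\cM\in\cC_N}\big(\|f-P_\cM f\|^2+T^2\dim\cM\big)
=\|f-P_{V_N}f\|^2+\min_{\cB\in\cD_N}L_\cB(f).
\end{equation}

\subsection{Oracle inequality}

\begin{lemma}
\label{lem:jacobian}
Let $\cM$ be a subspace of $V_N$, let $b\in V_N$ and set $e(y)=b+P_\cM y$. For $0<\theta<1$,
\[
E\Big[\exp\Big(\theta\langle W,e(W)\rangle-\frac{\theta^2}{2}\|e(W)\|^2\Big)\Big]=(1-\theta)^{-\dim\cM}.
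\]
\end{lemma}

\begin{proof}
The left side is $(2\pi)^{-N/2}\int\exp(-\frac12\|y-\theta e(y)\|^2)\,\ud y$. The affine map $y\mapsto y-\theta e(y)$ has determinant $\det(I-\theta P_\cM)=(1-\theta)^{\dim\cM}$.
\end{proof}

\begin{theorem}
\label{thm:oracle}
For all $f\in L^2$, $\sigma>0$, $T>0$ and $0<\theta<1$,
\[
E\big[\|f-F\|^2\big]\le\frac{\cR_T(f)}{1-\theta}
+\frac{2\sigma^2K_N}{\theta(1-\theta)^2}\exp\Big(-\frac{\theta T^2}{2\sigma^2}\Big).
\]
\end{theorem}

\begin{proof}
By scaling, take $\sigma=1$. The term $\|f-P_{V_N}f\|^2$ is common to $\|f-F\|^2$ and $\cR_T(f)$, so we may assume that $f\in V_N$ and write $X=f+W$. The error of a model is $e_\cM=P_\cM X-f=(P_\cM f-f)+P_\cM W$, and $\hM$ minimizes
\begin{align*}
\crit(\cM)&=\|X-P_\cM X\|^2-\|W\|^2+T^2\dim\cM\\
&=\|e_\cM\|^2-2\langle W,e_\cM\rangle+T^2\dim\cM .
\end{align*}
For a fixed $\cM$, the first line has mean $\|f-P_\cM f\|^2+(T^2-1)\dim\cM$. Hence $E[\crit(\hM)]\le\cR_T(f)$.

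Set $Y_\cM=\frac\theta2\big((1-\theta)\|e_\cM\|^2-\crit(\cM)\big)$. By the second line and Lemma~\ref{lem:jacobian},
\[
E[\exp Y_\cM]=z^{\dim\cM},\qquad z=\frac{\exp(-\theta T^2/2)}{1-\theta}.
\]
At most $\binom{K_N}{d}$ models have dimension $d$, so Jensen's inequality gives
\[
E[Y_{\hM}]\le\log\sum_{\cM\in\cC_N}E[\exp Y_\cM]\le\log\,(1+z)^{K_N}\le K_Nz .
\]
Therefore $(1-\theta)E[\|e_{\hM}\|^2]\le\cR_T(f)+2K_Nz/\theta$.
\end{proof}

Take $T=\lambda\sigma\sqrt{\log K_N}$. If $\lambda\ge\sqrt8$, the choice $\theta=1/2$ gives
\[
E\big[\|f-F\|^2\big]\le2\,\cR_T(f)+16\,\sigma^2/K_N .
\]
This is Theorem~1 of \cite{DLM}, which is proved there for $\lambda^2\ge32+8/\log K_N$ with the constants $4$ and $64$. For any $\lambda>\sqrt2$, the choice $\theta=2/\lambda^2$ leaves a remainder $C_\lambda\sigma^2$. For that range \cite{DLM} refers to the more involved proof of \cite{Massart}.

\section{Estimation in a best bandlet basis}
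\label{sec:bandlets}

\subsection{Wavelet spaces and resolution}

We use a tensor product orthonormal wavelet basis of $L^2([0,1]^2)$ adapted to the boundary \cite{CDV}. The wavelets have at least $p$ vanishing moments, and we take them of class $\bC^p$ (their smoothness is not specified in \cite{DLM}). With $2^{j_0}$ the coarsest scale, the space $V_N$ is
\[
V_j=V_{j_0}\oplus\bigoplus_{j<l\le j_0}\ \bigoplus_{o=1}^3W_l^o,\qquad N=2^{-2j}.
\]
For $j>j_0$ we use $V_{j_0}$ instead.

The wavelets $\psi_x$ of a subband $W_l^o$ of scale $\delta=2^l$ are indexed by the points $x\in\delta\Z^2\cap[0,1)^2$. For some constant $A$, each $\psi_x$ is supported in the \emph{box} $x+[-A\delta,A\delta]^2$, is $O(\delta^{-1})$, and is orthogonal to the polynomials of degree $<p$. When its box avoids the frame, $\psi_x=\delta^{-1}\psi^o((\cdot-x)/\delta)$.

An estimator with values in $V_j$ has risk at least $\|f-P_{V_j}f\|^2$. This rules out, in general, the choice $\sigma\in(2^{j-1},2^j]$ made in \cite{DLM}.

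\begin{proposition}
\label{prop:false}
Let $\sigma\in(2^{j-1},2^j]$. No estimator with values in $V_j$ has risk $O((|\log\sigma|\sigma^2)^{\alpha/(\alpha+1)})$ as $\sigma\to0$ in either of the following cases:
\begin{itemize}
\item $\alpha>1$ and $f=\mathbf 1_{x_1>1/2}$;
\item $\alpha<1$ and $f=\mathbf 1_{x_2<\gamma(x_1)}$, where $\gamma(t)=\frac12+c\sum_{k\ge1}2^{-k\alpha}\cos(2\pi2^kt)$ is a $\bC^\alpha$ Weierstrass function and $c>0$ is small.
\end{itemize}
\end{proposition}

\begin{proof}
Fix $0<\beta<\alpha/(\alpha+1)$. Such a risk bound would give $\|f-P_{V_l}f\|\le C_\beta2^{l\beta}$ for all $l\le j_0$. Expand $f$ over the scales and use Bernstein's inequality $\|\partial_1g\|\lesssim2^{-l}\|g\|$ for $g\in V_l$. This gives
\[
\omega(t):=\|f(\cdot+(t,0))-f\|_{L^2([0,1-t]\times[0,1])}
\le C'_\beta\sum_{l\le j_0}\min(1,t2^{-l})\,2^{l\beta}\le C''_\beta t^\beta .
\]
In the first case $\omega(t)^2=t$ for $t<1/2$, whereas $2\beta$ can be chosen larger than $1$. In the second case, for $t=2^{-k-1}$,
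\[
\omega(t)^2\ge\int_0^{1/2}\big(\gamma(x)-\gamma(x+t)\big)\cos(2\pi2^kx)\,\ud x=\frac c2\,2^{-k\alpha},
\]
whereas $2\beta$ can be chosen larger than $\alpha$.
\end{proof}

\subsection{The bandlet dictionary}

We spell out the construction of \cite{PM} that is outlined in \cite{DLM}, and fix a normalization for the quantized flows. Each subband is partitioned into dyadic squares. A square $S$ of side $\mu\ge\delta$ is identified with its $n\times n$ grid points, where $n=\mu/\delta$. It either keeps its wavelets or receives a \emph{flow}
\begin{equation}
\label{eq:flow}
q(t)=\sum_{i=1}^pa_i\Big(\frac{t-t_S}{\mu}\Big)^i,\qquad a_i\in2^j\Z\cap[-1,1],
\end{equation}
where $t_S$ is the abscissa of its left side. The two coordinates may also be exchanged.

A flow defines an Alpert basis \cite{Alpert} of $\R^S$. Order the points of $S$ by the value of $u=(x_2-q(x_1))/\delta$, breaking ties by $x_1$. Halve this list repeatedly, down to single points, and call $S$ and all the resulting intervals \emph{bands}. For a band $B$, let $\cP_B\subset\R^S$ consist of the vectors that vanish off $B$ and agree on $B$ with a polynomial of degree $<p$ in $(x_1,u)$. The Alpert basis is made of
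\begin{itemize}
\item an orthonormal basis of $\cP_S$;
\item for each band $B$ with halves $B'$ and $B''$, an orthonormal basis of the orthogonal complement of $\cP_B$ in $\cP_{B'}\oplus\cP_{B''}$.
\end{itemize}
Each band carries $O(1)$ vectors. Adding a constant to $q$ changes neither the bands nor the spaces $\cP_B$. An Alpert vector $g$ gives the bandlet $\sum_{x\in S}g(x)\psi_x$.

The dictionary $\cD_N$ collects the bases of $V_j$ given by all choices of partitions and flows, with a fixed basis of $V_{j_0}$. There are $O(2^{-2j})$ squares, $O(2^{-jp})$ flows per square and at most $2^{-2j}$ vectors per flow. Thus, as in \cite{DLM},
\begin{equation}
\label{eq:count}
K_N\le C_K2^{-j(p+4)} .
\end{equation}

\subsection{Bandlet approximation}

The following rate is due to Peyr\'e and Mallat \cite{PM}. We state it with the condition on the resolution that sharp edges require, and prove it in the Appendix.

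\begin{theorem}
\label{thm:approx}
Let $f$ be $\bC^\alpha$ geometrically regular, with $0<\alpha<p$. Assume that $2^j\le T$ and, if $f$ has sharp edges, that $2^j\le T^{2\alpha/(\alpha+1)}$. Then $\cR_T(f)\lesssim T^{2\alpha/(\alpha+1)}$.
\end{theorem}

\subsection{Risk of the bandlet estimator}

Theorem~3 of \cite{DLM} asks for a threshold constant $\widetilde\lambda\ge\sqrt{2(p+4)}\,\sup_{K\ge K_0}\lambda_0(K)$, where $\lambda_0\ge\sqrt2$. All these values are covered below. The choice (a) depends neither on $\alpha$ nor on the blur.

\begin{theorem}
\label{thm:final}
Let $0<\alpha<p$ and $\widetilde\lambda\ge2\sqrt{p+4}$. For every $\bC^\alpha$ geometrically regular $f$ there is a constant $C$ with the following property. Let $\sigma\le1/4$ and $T=\widetilde\lambda\sqrt{|\log\sigma|}\,\sigma$, and suppose that either
\begin{itemize}
\item[(a)] $\sigma^2\in(2^{j-1},2^j]$, or
\item[(b)] $\sigma\in(2^{j-1},2^j]$, and $\alpha\le1$ or $f$ has no sharp edges.
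\end{itemize}
Then the estimator \eqref{eq:estimator} in the bandlet dictionary of $V_j$ satisfies
\[
E\big[\|f-F\|^2\big]\le C\big(|\log\sigma|\,\sigma^2\big)^{\frac{\alpha}{\alpha+1}} .
\]
\end{theorem}

\begin{proof}
Since $T\ge2\sigma$, we have $2^j\le\min(1,T^2)$ in case (a) and $2^j\le\min(1,T)$ in case (b). In both cases Theorem~\ref{thm:approx} gives $\cR_T(f)\lesssim T^{2\alpha/(\alpha+1)}$.

Apply Theorem~\ref{thm:oracle} with $1-\theta=\frac1{(p+1)(p+4)}$. By \eqref{eq:count} and $2^j\ge\sigma^2$, its remainder is a constant times
\[
\sigma^2K_N\,\sigma^{\theta\widetilde\lambda^2/2}
\le C_K\,\sigma^{2-2(1-\theta)(p+4)}
=C_K\,\sigma^{\frac{2p}{p+1}}\le C_K\,\sigma^{\frac{2\alpha}{\alpha+1}} .\qedhere
\]
\end{proof}

Our conventions on edges, wavelets and flows enter this proof only through \eqref{eq:count} and the bound on $\cR_T(f)$. These are also the two inputs of \cite{DLM}. The proof therefore applies unchanged to any variant of the model or of the dictionary for which they hold.

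\appendix

\section{Proof of Theorem~\ref{thm:approx}}

The plan is that of \cite{PM}: cover the edges by small squares, and approximate the wavelet coefficients in each square by polynomials on strips that follow the flow. We first bound the cost $L$ of such a piecewise polynomial vector in the Alpert basis.

\begin{lemma}
\label{lem:alpert}
Let $S$ be an $n\times n$ square with a flow. Let $v\in\R^S$ satisfy $|v|\le\nu$ and have $O(1)$ nonzero entries per column. Suppose that the ordered set $S$ splits into $m$ intervals, on each of which $v$ is a polynomial of degree $<p$ in $(x_1,u)$. Then
\[
L(v)\lesssim mT^2\log(2+n\nu^2/T^2).
\]
\end{lemma}

\begin{proof}
We use twice a Remez type bound.
\begin{itemize}
\item[$(*)$] If a polynomial of degree $\le p$ has modulus at most $y$ at $k\ge2p$ out of $\ell$ consecutive integers, then it is $O(y(\ell/k)^p)$ at all of them.
\end{itemize}
This is Lagrange interpolation at $p+1$ of the $k$ points, chosen at least $k/(2p)$ apart.

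We claim that a band $B$ with $tn$ points satisfies
\begin{equation}
\label{eq:band}
\|P_{\cP_B}v\|^2\lesssim n\nu^2\min\big(t,t^{-1/(2p)}\big).
\end{equation}
For $t\le4$ this follows from $|v|\le\nu$, so let $4<t\le n$. Rescale $S$ to $\{0,\dots,n-1\}^2$. In column $i$, the band consists of $\ell_i$ consecutive points. The restriction $Q_i$ of $Q\in\cP_B$ to these points is a polynomial, and $Q_i^2\le2\|Q_i\|^2/\ell_i$ on at least half of them. Hence $\max|Q_i|\lesssim\ell_i^{-1/2}\|Q_i\|$, by $(*)$ if $\ell_i\ge4p$ and trivially otherwise. By the Cauchy--Schwarz inequality,
\[
\langle v,Q\rangle^2\lesssim\nu^2\|Q\|^2\sum_{\ell_i\ge1}\ell_i^{-1}.
\]
Let $u_-$ and $u_+$ be the extreme values of $u$ on $B$. If $\ell_i\ge1$, then $\ell_i$ differs by at most $1$ from the length of $[q(i)+u_-,q(i)+u_+]\cap[0,n-1]$. This length is the least of four polynomials in $i$:
\[
u_+-u_-,\qquad q(i)+u_+,\qquad n-1-q(i)-u_-,\qquad n-1 .
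\]
Some column has $\ell_i\ge t$, and there all four are at least $t-1$. By $(*)$, each of them lies in $[0,\sqrt t]$ for only $O(nt^{-1/(2p)})$ columns (note that $nt^{-1/(2p)}\ge1$). The other nonempty columns have $\ell_i\ge\sqrt t-1\ge\sqrt t/2$. Thus $\sum\ell_i^{-1}\lesssim nt^{-1/(2p)}$, which proves \eqref{eq:band}.

An Alpert vector orthogonal to $\cP_B$ and supported in $B$ is orthogonal to $v$, unless $B$ meets two of the $m$ intervals. This happens for fewer than $m$ bands of each size $2^kn$. Applying \eqref{eq:band} to their halves and to $S$, we get
\[
L(v)\lesssim m\sum_{k\in\Z}\min\big(T^2,n\nu^22^{-|k|/(2p)}\big)\lesssim mT^2\log(2+n\nu^2/T^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Put $\rho=T^{2\alpha/(\alpha+1)}$, so that $T^2=\rho^{1+1/\alpha}$. Since $\cR_T(f)\le\|f\|^2$, we may assume that $T$ is small. We bound the right side of \eqref{eq:oracle}. Sums over $\delta$ run over dyadic scales.

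\medskip\noindent\emph{Where wavelets suffice.}
Call a wavelet \emph{singular} if its box meets an edge, and \emph{regular} otherwise. At scale $\delta$ there are $O(\delta^{-2})$ regular wavelets, whose coefficients are $O(\delta^{1+\alpha})$ by Taylor's formula. There are $O(\delta^{-1})$ singular ones, whose coefficients are $O(\delta)$. Hence $\|f-P_{V_j}f\|^2$ is $O(2^{2\alpha j})$, plus $O(2^j)$ if $f$ has sharp edges. This is $O(\rho)$ by assumption.

The space $V_{j_0}$ costs $O(T^2)$. All the regular wavelets together, and the singular ones of scale $\delta\le\rho$ or $\delta\ge\rho^{1/\alpha}$, cost at most a constant times
\[
\sum_\delta\min(\delta^{2\alpha},T^2\delta^{-2})+\sum_{\delta\le\rho}\delta+\sum_{\delta\ge\rho^{1/\alpha}}T^2\delta^{-1}\lesssim\rho .
\]
This ends the proof if $\alpha\le1$ or if there are no sharp edges. It remains to treat the singular wavelets with $\rho<\delta<\rho^{1/\alpha}$, for $\alpha>1$.

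\medskip\noindent\emph{The partition.}
Fix exponents $\frac1{2p}<b<a<\frac1{2\alpha}$. In a subband of such a scale, set
\[
r=\delta/\rho,\qquad m=\lceil r^b\rceil,
\]
and let $w$ be the power of two in $[\rho^{1/\alpha}r^a,2\rho^{1/\alpha}r^a)$. As $1<r<1/\rho$,
\begin{equation}
\label{eq:sizes}
\delta<w\le2\rho^{1/(2\alpha)},\qquad 2^j\le\rho\le w^\alpha\lesssim\delta,\qquad w\delta\le2T^2r^{1+a}.
\end{equation}

Let $Z$ be the finite set of endpoints of the arcs, and let $D$ be a large constant. Start from the squares of side $w$. Repeatedly split into four every square of side $\mu>\delta$ that lies within distance $D\mu$ of $Z$. Only $O(1)$ squares of each size are split. The number of final squares that contain a singular wavelet is thus $O(1/w+\log(1/\rho))$, which is $O(1/w)$ by \eqref{eq:sizes}. The other squares keep their wavelets, whose cost has already been counted.

We show below that each of these $O(1/w)$ squares, with a suitable flow, costs at most a constant times
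\begin{equation}
\label{eq:square}
mT^2\log(2+r)+\frac w\delta\big(w^{2\alpha}+\delta^2m^{-2p}\big).
\end{equation}
Together they then cost at most a constant times
\[
\rho\,\big(r^{b-a}\log(2+r)+r^{2\alpha a-1}+r^{1-2pb}\big).
\]
The three exponents are negative, and $r>1$ doubles from one scale to the next. The sum over the subbands is therefore $O(\rho)$, as required.

\medskip\noindent\emph{The flow of one square.}
A square of side $\delta$ costs at most $T^2$. Let $S$ be one of the others, of side $\mu\le w$. It is at distance more than $D\mu$ from $Z$, and the box of one of its points contains an edge point $y_0$. Since the half tangents are distinct, the distance from $y_0$ to the other arcs, frame included, is at least a fixed multiple of its distance to $Z$.

Exchange the coordinates if necessary, so that the slope at $y_0$ is at most $1$ in modulus. Let $\Omega$ be the rectangle centred at $y_0$ with half width $(2A+1)\mu$ and half height three times as large. It contains the boxes of all the points of $S$. For $D$ large and $T$ small, $\Omega$ meets a single arc, which crosses it as a graph $x_2=\gamma(x_1)$ with $|\gamma'|\le2$ and bounded $\bC^\alpha$ norm.

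Two points on the same side of this graph are joined, within that side, by three segments of length $O(\mu)$. Taylor's formula along these segments gives polynomials $Q_0,Q_1$ of degree $<\alpha$, with bounded coefficients, such that in $\Omega$
\[
f=Q_0+Q_1\mathbf 1_{x_2>\gamma(x_1)}+O(w^\alpha).
\]
Write the Taylor polynomial of $\gamma$ of degree $\lceil\alpha\rceil-1$ at $t_S$ in powers of $(t-t_S)/\mu$. For $i\ge1$ its $i$th coefficient is $O(\mu^i)$; round it towards zero to a point of $2^j\Z$. The resulting polynomial $q$ is a constant plus a flow \eqref{eq:flow}, and we give this flow to $S$. On the base of $\Omega$, all the derivatives of $q$ are bounded, and by \eqref{eq:sizes}
\[
|\gamma-q|\lesssim w^\alpha+2^j\lesssim w^\alpha\lesssim\delta .
\]

\medskip\noindent\emph{The cost of one square.}
For $x\in S$, let $c(x)=\langle f,\psi_x\rangle$ and $u=(x_2-q(x_1))/\delta$. By the last display there is a constant $A'$ such that $\psi_x$ is regular when $|u|>A'$. At these points $c(x)=O(\delta^{1+\alpha})$.

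Let $|u|\le A'$. Inside the box of $x$, the region between the graphs of $\gamma$ and $q$ has area $O(\delta w^\alpha)$. As $\psi_x=O(\delta^{-1})$ and $\langle Q_0,\psi_x\rangle=0$,
\[
c(x)=\int_{\xi_2>q(\xi_1)}Q_1(\xi)\psi_x(\xi)\,\ud\xi+O(w^\alpha).
\]
The substitution $\xi=(x_1+\delta y,\ q(x_1+\delta y)+\delta z)$ turns this integral into $\delta H(x_1,u)$, where
\[
H(x_1,u)=\int_\R\int_0^\infty Q_1(\xi)\,
\psi^o\Big(y,\ z-u+\frac{q(x_1+\delta y)-q(x_1)}{\delta}\Big)\,\ud z\,\ud y .
\]
The integrand vanishes outside a bounded set of $(y,z)$, and the difference quotient is a polynomial in $(x_1,y)$ with bounded coefficients. The derivatives of $H$ up to order $p$ are therefore bounded.

Cut $[-A',A']$ into $m$ equal intervals. On each of the corresponding strips of $S$, $x_1$ varies by at most $w$ and $u$ by $O(1/m)$. So $H$ is within $O(w^p+m^{-p})$ of a Taylor polynomial of degree $<p$ there. Let $v$ be $\delta$ times this polynomial on each strip, and $0$ where $|u|>A'$. Then $|v|\lesssim\delta$, and Lemma~\ref{lem:alpert} applies with at most $m+2$ intervals. Since $n\delta^2\le w\delta$, it gives with \eqref{eq:sizes}
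\[
L(v)\lesssim mT^2\log(2+r).
\]
The strips contain $O(w/\delta)$ points and $S$ contains at most $(w/\delta)^2$, so
\[
\|c-v\|^2\lesssim\frac w\delta\big(w^{2\alpha}+\delta^2m^{-2p}\big)+w^2\delta^{2\alpha}.
\]
The last term is at most $w^{2\alpha+1}/\delta$, because $\delta\le w\le1$. Finally, $L(c)\le2L(v)+2\|c-v\|^2$, as one checks coefficient by coefficient. This proves \eqref{eq:square}.
\end{proof}

\end{document}
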